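\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\der}{\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{The Cost of Diffusion Scores under a Log-Sobolev Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reverse diffusion Monte Carlo trades the task of sampling a density for the task of estimating the scores of its noisy versions. We determine the cost of this trade on the standard class for Langevin MCMC: targets on $\R^d$ with a smooth potential and a log-Sobolev inequality. For every sufficiently large fixed condition number $\kappa$ and all large $d$, the query complexity of score estimation is $d^{\tilde\Theta(\kappa)\ln d}$, where the tilde hides only powers of $\ln\kappa$. The same targets can be sampled with polynomially many queries. The lower bound is unconditional and applies to every adaptive algorithm. The upper bound comes from a structural theorem: after Gaussian noise is added, this whole nonparametric class has quasi-polynomial metric entropy. Consequently the noisy density and its scores can also be learned from $d^{O(\kappa\ln d)}$ samples, without an oracle, log-concavity or a parametric model, and this sample size is optimal in the same sense.
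\end{abstract}

\section{Introduction}

A reverse diffusion samples from almost any distribution once its scores are known~\cite{chen}. Reverse diffusion Monte Carlo (\textsc{rdMC}), introduced by Huang, Dong, Hao, Ma and Zhang~\cite{rdmc}, applies this fact to a target $p_*\propto e^{-f}$ that is given only through $f$. The score at a point is a posterior mean, and the posterior is the target multiplied by a Gaussian factor. Huang et al.\ argue that this factor improves the conditioning, so that each subproblem should be easier than the original one. For small noise this is true, because the posterior is strongly log-concave.

Their aim was a general purpose sampler. Such a sampler should at least handle the targets that the unadjusted Langevin algorithm (ULA) already handles, namely smooth targets with a log-Sobolev inequality (LSI)~\cite{vw}. On this class, the published guarantees for score estimation need further assumptions on the noisy densities, or are exponential in the dimension. This leads to the question
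\begin{center}
\emph{How hard is it to estimate the scores of a target that Langevin dynamics samples quickly?}
\end{center}
The answer is neither polynomial nor exponential. At condition number $\kappa$ it is $d^{\tilde\Theta(\kappa)\ln d}$.

For the upper bound we do not sample the posteriors, which can break into far-apart clusters. We show that the class contains few distinguishable noisy densities, so that the right one can be selected from samples. For the lower bound we build a well-conditioned target whose typical posterior does break apart, and we hide the correct cluster behind random polynomials of degree about $\kappa\ln d$.

\medskip\noindent\textbf{Contributions.}
We determine the logarithm of the query complexity of score estimation, with the exact order in $d$ and the order in $\kappa$ up to logarithmic factors (Theorem~\ref{thm:main}). We prove that smooth log-Sobolev distributions have quasi-polynomial metric entropy after any fixed amount of noise (Theorem~\ref{thm:entropy}). This also determines how many samples are needed to learn their noisy versions in KL divergence (Propositions~\ref{prop:upper} and~\ref{prop:lower}). All bounds count queries or samples. We make no claim about running time.

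\section{Preliminaries}

We first review earlier work and then fix the problem.

\medskip\noindent\textbf{Diffusion-based Monte Carlo.}
Variants of \textsc{rdMC} estimate the score by inner Markov chains~\cite{slips}, by rejection sampling~\cite{zod}, or recursively~\cite{rsdmc}. If the score is $L$-Lipschitz at \emph{every} noise level, with $L$ fixed, sampling takes quasi-polynomially~\cite{rsdmc} and even polynomially~\cite{hlsz} many queries. That hypothesis bounds the covariance of every posterior. We assume smoothness of the target only. With smoothness and a moment bound but no isoperimetry, sampling itself takes exponentially many queries~\cite{hz}.

\medskip\noindent\textbf{Hardness of scores.}
The closest lower bound is due to Montanari and Vu~\cite{mv}. They exhibit an easily sampled distribution whose scores cannot be computed in polynomial time, assuming a conjectured information-computation gap. Similar obstructions were predicted by methods of statistical physics~\cite{rs,ghio}. Our lower bound needs no conjecture, and its target is smooth and well conditioned. The bounds of~\cite{xp} concern a different resource, the number of calls to a score oracle that is already available.

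\medskip\noindent\textbf{Learning scores from samples.}
Minimax rates over Besov or sub-Gaussian classes require a sample size exponential in $d$~\cite{oko,wwy}. Quasi-polynomial bounds are known for Gaussian mixtures, through low-degree approximation of the score~\cite{gkl}. Isoperimetry is known to govern the efficiency of score matching within a given model class~\cite{khr}. Here the class is defined by smoothness and isoperimetry alone.

\medskip\noindent\textbf{Targets and scores.}
For $\kappa\ge2$, let $\cP(d,\kappa)$ consist of the densities $p_*\propto e^{-f}$ on $\R^d$ such that
\begin{enumerate}[label=\textbf{[A$_{\arabic*}$]}]
\item\label{a1} $f\in C^2$ and $\|\nabla^2f\|_{\rm op}\le1$;
\item\label{a2} $\KL(\rho\|p_*)\le\frac\kappa2\E_\rho\|\nabla\ln(\rho/p_*)\|^2$ for all smooth densities $\rho$;
\item\label{a3} $\E_{p_*}\|x\|^2\le\kappa d$.
\end{enumerate}
We call $\kappa$ in~\ref{a2} the LSI constant, so larger is worse. Since~\ref{a1} fixes the scale, $\kappa$ is the condition number. For centered targets, \ref{a3} follows from~\ref{a2}. We identify a target with its potential $f$.

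Put $p_t=p_**\cN(0,tI)$, $f_t=-\ln p_t$, and $q_t(x|y)\propto\exp(-f(x)-\|x-y\|^2/(2t))$. The identity behind \textsc{rdMC} is
\begin{equation}\label{eq:tweedie}
\nabla\ln p_t(y)=t^{-1}\big(\E_{q_t(\cdot|y)}[x]-y\big)=-\E_{q_t(\cdot|y)}[\nabla f(x)].
\end{equation}
A \emph{score estimator} is a randomized algorithm that receives $(t,y)$, makes at most $N$ adaptive queries to $(f,\nabla f)$, and returns $v(t,y)\in\R^d$. Its error is
\[
\mathcal E=\int_0^\infty\E\,\|v(t,y)-\nabla\ln p_t(y)\|^2\,\der t,\qquad y\sim p_t .
\]
This is the quantity that enters the Girsanov analysis of diffusion samplers. It is invariant under dilation of the target, and it is twice the corresponding error in the Ornstein--Uhlenbeck time of~\cite{rdmc}. Let $Q(d,\kappa,\epsilon)$ be the least $N$ for which some estimator has $\mathcal E\le\epsilon$ on all of $\cP(d,\kappa)$.

Throughout, $c$ and $C$ are positive absolute constants, and $C_\kappa$ is a constant at most $\kappa^{C\kappa}$. All three may change from line to line.

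\section{The Determining Modes Approach}

\subsection{Low frequencies determine the score}

Fix $t\in(0,1/2]$. Start the reverse diffusion at $y\sim\rho$, where $\rho$ is any law with finite second moment, and follow the negative score along it:
\begin{equation}\label{eq:flow}
Z^f_s=y-\int_0^sG^f_r\,\der r+B_s,\qquad G^f_s=\nabla f_{t-s}(Z^f_s),\qquad 0\le s\le t/2 .
\end{equation}
We use the same $y$ and the same Brownian motion $B$ for all targets, and define
\[
D_{\rho,s}(f,f')=\big(\E\|G_s^f-G_s^{f'}\|^2\big)^{1/2}.
\]
In particular, $D_{\rho,0}$ is the $L^2(\rho)$ distance between the two scores at noise level $t$.

Take a uniform grid on $[0,t/2]$. Let $\omega$ collect $y$ and the increments of $B$ on this grid, normalized to be standard Gaussian. Then $G_s^f$ is a function of $\omega$ and of Brownian bridges independent of $\omega$.

\begin{lemma}\label{lem:energy}
Let $f,f'\in\cP(d,\kappa)$, $\Gamma_s=G_s^f-G_s^{f'}$ and $a(s)=\E\|\Gamma_s\|^2$. Then $\Gamma$ is a martingale, $0\le a'(s)\le16d$, and
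\[
\E\|\nabla_\omega\Gamma_s\|_F^2\le8a'(s)+32a(s).
\]
\end{lemma}

Suppose that $\Gamma_s$ has no low-frequency component as a function of $\omega$. Then the left side is much larger than $a(s)$, so $a$ grows at a fast exponential rate. Since $a$ is bounded, it must have started very small. This is the ``determining modes'' argument of Foias and Prodi~\cite{fp}, applied along the reverse diffusion. To use it we must count low frequencies.

\begin{definition}
A law $\rho$ has \emph{growth} $\gamma$ if, for every $\lambda\ge1$, there is a subspace $V\subset L^2(\rho)$ with $\dim V\le e^{\gamma\lambda}$ such that
$\|u-\Pi_Vu\|_{L^2(\rho)}^2\le\lambda^{-1}\E_\rho\|\nabla u\|^2$
for all $C^1$ functions $u$ with bounded gradient.
\end{definition}

\begin{lemma}\label{lem:split}
Let $\rho$ have growth $\gamma$, let $s_0\in\{0,t/4\}$ and $s_1=s_0+t/4$, and let $0<\alpha\le\min(M/2,\sqrt d)$. Any $\cF\subset\cP(d,\kappa)$ of $D_{\rho,s_1}$-diameter at most $M$ can be split into $J$ cells of $D_{\rho,s_0}$-diameter at most $\alpha$, where
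\[
\ln J\le\exp\Big(Ct^{-1}\big(\gamma+\ln(2d/\alpha)\big)\ln(M/\alpha)\Big).
\]
\end{lemma}

\subsection{From scores to densities: Intuition}

Lemma~\ref{lem:split} describes a score concisely on a known law of small growth. Each $p_t$ has growth $O(\kappa\ln(\kappa d))$, but $p_t$ is the very object we want to describe. One could approach it by running Langevin dynamics from a Gaussian. That takes time of order $\kappa\ln d$, during which the available bound on the growth deteriorates by a power of $d$.

We therefore run the dynamics only long enough to halve the distance to $p_t$. We then restart from any member of the class that fits the information recorded so far. That member has small growth again, so the deterioration does not accumulate.

\subsection{An algorithm for score estimation}

Theorem~\ref{thm:entropy} below provides a finite net $p_*^{(1)},\dots,p_*^{(J)}$ of the class, which does not depend on the target. Algorithm~\ref{alg} uses posterior sampling where the posterior is log-concave, and uses the net elsewhere. Steps 4 and 5 do not depend on $(t,y)$, so one execution serves an entire reverse diffusion.

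\begin{algorithm}[h]
\caption{Score estimation at $(t,y)$}\label{alg}
\begin{algorithmic}[1]
\IF{$t<1/2$}
\STATE Run independent ULA chains for $q_t(\cdot|y)$ from $y$, and return the average of $-\nabla f$ at their endpoints.
\ELSE
\STATE Draw $x_1,\dots,x_n$ by ULA for $p_*$, and set $y_i=x_i+\cN(0,I/2)$.
\STATE For $0\le i<n$ let $w_{i,j}\propto\prod_{l\le i}p^{(j)}_{1/2}(y_l)$, normalized over $j$. Set $\hat p_*=\frac1n\sum_{i,j}w_{i,j}\,p_*^{(j)}$.
\STATE Return $\nabla\ln\hat p_t(y)$, where $\hat p_t=\hat p_**\cN(0,tI)$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\section{Analyses and Examples}

\begin{theorem}\label{thm:main}
There is an absolute constant $\kappa_0$ such that, for all $\kappa\ge\kappa_0$, $d\ge d_0(\kappa)$ and $\epsilon\in[d^{-1},d^{1/3}]$,
\[
\frac{c\,\kappa}{\ln^7\kappa}\,\ln^2d\ \le\ \ln Q(d,\kappa,\epsilon)\ \le\ C\kappa\ln^2d .
\]
\end{theorem}

The two inequalities follow from Propositions~\ref{prop:upper} and~\ref{prop:lower}.

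\subsection{Entropy and the upper bound}

\begin{theorem}\label{thm:entropy}
Let $t,\epsilon\in(0,1/2]$ and $\ell=\ln(\kappa d/\epsilon)$. The class $\cP(d,\kappa)$ can be split into $J$ cells, within each of which $W_2(p_t,p'_t)\le\epsilon$, with
\[
\ln J\le\exp\big(t^{-1}(C\kappa\ell^2+C_\kappa\ell)\big).
\]
\end{theorem}

\begin{proposition}\label{prop:upper}
Let $t,\epsilon\in(0,1/2]$ and $\ell=\ln(\kappa d/(t\epsilon))$. From $\exp(t^{-1}(C\kappa\ell^2+C_\kappa\ell))$ independent samples of any $p_*\in\cP(d,\kappa)$, one can construct a mixture $\hat p_*$ of members of the class such that
\[
\frac12\,\E\int_t^\infty\E_{p_s}\|\nabla\ln\hat p_s-\nabla\ln p_s\|^2\der s\ \le\ \E\,\KL(p_t\|\hat p_t)\ \le\ \epsilon .
\]
Moreover, $\ln Q(d,\kappa,\epsilon)\le C\kappa\ln^2(\kappa d/\epsilon)+C_\kappa\ln(\kappa d/\epsilon)$.
\end{proposition}

\noindent\emph{Example: multi-modal data.}
Let $p_*$ be a mixture of $k$ unknown members of $\cP(d,\kappa)$. The components may have different shapes, and no separation is required. The mixture can have an exponentially large LSI constant. The sample bound still holds after multiplication by $Ck\ln(k/\epsilon)$; see Appendix~\ref{app:upper}.

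\subsection{The lower bound}

\begin{proposition}\label{prop:lower}
For $\kappa\ge\kappa_0$ and $d\ge d_0(\kappa)$, we have $\ln Q(d,\kappa,d^{1/3})\ge c\kappa(\ln\kappa)^{-7}\ln^2d$. The same bound holds for the logarithm of the number of samples needed to estimate $p_{1/2}$ with expected KL error at most $1$.
\end{proposition}

In particular, multiplying a well-conditioned target by a Gaussian factor can destroy its isoperimetry. If all posteriors had polynomial LSI constants, ULA would estimate~\eqref{eq:tweedie} with polynomially many queries. This refutes the general heuristic behind \textsc{rdMC}. It does not contradict the convergence theorem of~\cite{rdmc}, which assumes an LSI for the posteriors.

\medskip\noindent\emph{Example: a target that is hard to denoise.}
Take an array of double-well coordinates, each representing a bit. Append sparse parity checks to every row, and choose their number so that a noisy row is almost decodable: its posterior has $e^{\Theta(n^{3/4})}$ far-apart clusters, where $n$ is the row length. Then append $n$ weakly biased coordinates, each depending on a random polynomial in one bit from every row. Someone who knows the polynomials can identify the correct clusters. A query algorithm cannot, until it has made $d^{\tilde\Omega(\kappa)\ln d}$ queries.

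\medskip\noindent\textbf{Conclusion.}
On smooth log-Sobolev targets, estimating scores is superpolynomially harder than sampling, but only quasi-polynomially so. The logarithm of the cost is $\tilde\Theta(\kappa)\ln^2d$ whether the target is given by samples or by exact values and gradients. A polynomial guarantee for accurate scores therefore needs assumptions beyond those that suffice for Langevin dynamics.

\appendix

\section{Proof Sketch}

Theorem~\ref{thm:entropy} is proved by repeatedly halving the $W_2$-diameter of a set of candidates. Each halving uses Lemma~\ref{lem:split} in two ways. We first record the scores to high accuracy on one member of the class, which produces the term $C\kappa\ell^2$. We then record them along a short Langevin path. The laws on this path have larger growth, but only constant relative accuracy is needed there, which produces the term $C_\kappa\ell$. Proposition~\ref{prop:upper} follows by the method of Yang and Barron~\cite{yb}.

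For Proposition~\ref{prop:lower}, Lemma~\ref{lem:row} tunes a row to its decoding threshold, and Lemma~\ref{lem:class} bounds the condition number of the full target. Lemma~\ref{lem:decode} shows that the Bayes denoiser recovers almost all bits. Lemma~\ref{lem:hide} shows that a query algorithm misses a constant fraction of them. By~\eqref{eq:tweedie}, the difference is a score error.

\section{Notations and Discussions}

We write $\|\cdot\|_2$ for the $L^2$ norm of a random vector, $d_H$ for Hamming distance, and $\varphi$ for the standard Gaussian density on $\R$. Projections act on vector-valued functions coordinatewise.

\medskip\noindent\textbf{Scope.}
The upper bound holds in every dimension, but its first term dominates only when $\ln d\ge C_\kappa$. Whether $C_\kappa$ can be replaced by a polynomial in $\kappa$ is left open, as is the need for~\ref{a1} in Theorem~\ref{thm:entropy}. The lower bound concerns accurate scores. As noted in~\cite{mv}, a diffusion whose drift is far from the score can still sample correctly.

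\medskip\noindent\textbf{Time grids.}
The proof of Proposition~\ref{prop:lower} gives mean squared error of order $d$ at a single noise level $t_\kappa$. Dilating the target moves this level anywhere in $[t_\kappa,2t_\kappa]$ and at most doubles $\kappa$. So no fixed time grid that meets this interval avoids the obstruction.

\medskip\noindent\textbf{Borrowed ideas.}
The martingale property of the reverse drift is classical. The eigenvalue count in Lemma~\ref{lem:growth} follows the method of Wang as presented by Milman~\cite{milman}, and part (iii) of that lemma is a form of Milman's contraction principle. Clustering of sparse parity systems under partial observation is familiar from~\cite{rs}.

\section{Main Proofs}

\subsection{Proof of Lemma~\ref{lem:energy}}

The heat equation gives $\partial_t\nabla f_t=\frac12\Delta\nabla f_t-\nabla^2f_t\nabla f_t$. By It\^o's formula,
\begin{equation}\label{eq:mart}
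\der G^f_s=H_s\,\der B_s,\qquad H_s=\nabla^2f_{t-s}(Z_s^f),
\end{equation}
and $\|H_s\|_{\rm op}\le2$ by Lemma~\ref{lem:heat}. Let $H_s'$ be the same matrix for $f'$. Then $a'(s)=\E\|H_s-H'_s\|_F^2\le16d$.

Let $J_s=\nabla_\omega Z^f_s$ and $J'_s=\nabla_\omega Z_s^{f'}$. The Jacobian of $y+B_s$ in $\omega$ has operator norm at most $\sqrt{1+s}$. Since $s\le1/4$, Gr\"onwall's inequality gives $\|J_s\|_{\rm op}\le\sqrt{1+s}\,e^{2s}\le2$. Next,
\[
\nabla_\omega\Gamma_s=(H_s-H'_s)J_s+H'_s(J_s-J'_s),\qquad J_s-J'_s=-\int_0^s\nabla_\omega\Gamma_r\,\der r .
\]
Hence $u(s)=(\E\|\nabla_\omega\Gamma_s\|_F^2)^{1/2}$ satisfies $u(s)\le2\sqrt{a'(s)}+2\int_0^su$. By Gr\"onwall and Cauchy--Schwarz,
\[
\int_0^su\le2e^{2s}\int_0^s\sqrt{a'}\le2e^{2s}\sqrt{s\,a(s)}\le2\sqrt{a(s)}.
\]
Thus $u\le2\sqrt{a'}+4\sqrt a$, and squaring proves the lemma.\qed

\medskip
The same argument shows that $G_s^f$ is $4$-Lipschitz in $y$ for every Brownian path. Therefore
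\begin{equation}\label{eq:transfer}
D_{\rho,s}\le D_{\rho',s}+8W_2(\rho,\rho').
\end{equation}

\subsection{Proof of Theorem~\ref{thm:entropy}}

Call $\sup_{f,f'\in\cF}W_2(p_t,p'_t)$ the width of $\cF$. The whole class has width at most $\sqrt{8\kappa d}$. Let $\cF$ have width at most $r$, where $\epsilon\le r\le\sqrt{8\kappa d}$. We split it into cells of width at most $r/2$. Fix one member of $\cF$ and let $\nu$ be its density at noise level $t$. By Lemma~\ref{lem:growth}, $\nu$ has growth $C\kappa\ell$.

\paragraph{Step 1: scores on $\nu$.}
By Lemma~\ref{lem:heat} and~\eqref{eq:mart}, for $y\sim\nu$ and $f\in\cF$ we have $\|G^f_{t/2}\|_2\le\sqrt{2d}+2r+\sqrt d$. Apply Lemma~\ref{lem:split} with $\rho=\nu$, $s_0=t/4$, $M=C\sqrt{\kappa d}$ and $\alpha=\epsilon$. The logarithm of the number of cells is at most $\exp(C\kappa\ell^2/t)$, and within each cell
\begin{equation}\label{eq:step1}
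D_{\nu,t/4}\le\epsilon\le r .
\end{equation}

\paragraph{Step 2: scores along a Langevin path.}
By Lemma~\ref{lem:langevin}(c), for $S=C\kappa\ln\kappa$ the Langevin diffusion of any $p_t$ reduces the $W_2$ distance to $p_t$ by a factor $8$ in time $S$. Consider its Euler scheme
\[
Y_0^f=Y_0\sim\nu,\qquad Y^f_{k+1}=Y_k^f-\eta\nabla f_t(Y^f_k)+\sqrt{2\eta}\,\xi_k,\qquad 0\le k<k_*=S/\eta,
\]
with the same $Y_0$ and the same standard Gaussians $\xi_k$ for all $f$. By Lemma~\ref{lem:langevin}(d), we can take $k_*\le C_\kappa d/\epsilon^2$ and keep the scheme within $\epsilon/16$ of the diffusion in $L^2$. The law $\rho_k^f$ of $Y_k^f$ then satisfies
\begin{equation}\label{eq:path}
W_2(\rho^f_k,\nu)\le(e^{2S}+2)r,\qquad W_2(\rho^f_{k_*},p_t)\le3r/16 .
\end{equation}
Also, $Y_k^f$ is a smooth function of $(Y_0,\xi_0,\dots,\xi_{k-1})$ with Lipschitz constant at most $e^{2S}\sqrt{1+2S}$. By Lemma~\ref{lem:growth}, $\rho_k^f$ has growth $C_\kappa\ell$.

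We refine the cells once for each $k=0,\dots,k_*-1$. In each current cell choose a member $g$ and put $\rho=\rho_k^g$. By~\eqref{eq:transfer}, \eqref{eq:step1} and~\eqref{eq:path}, the cell has $D_{\rho,t/4}$-diameter at most $M=(8e^{2S}+17)r$. Apply Lemma~\ref{lem:split} with $s_0=0$ and $\alpha=re^{-4S}/2$. Since $\ln(M/\alpha)\le CS$, the logarithm of the number of subcells is at most $\exp(C_\kappa\ell/t)$. Within a subcell,
\[
\|\nabla f_t(Y_k^g)-\nabla f'_t(Y_k^g)\|_2\le\alpha .
\]
Let $e_k$ be the supremum of $\|Y_k^f-Y_k^{f'}\|_2$ over pairs in a common cell before the $k$th refinement. Comparing both $Y_k^f$ and $Y_k^{f'}$ with $Y_k^g$ gives
\[
e_0=0,\qquad e_{k+1}\le(1+4\eta)e_k+\eta\alpha .
\]
So $e_{k_*}\le\alpha e^{4S}/4=r/8$. By~\eqref{eq:path}, each final cell has width at most $2\cdot3r/16+r/8=r/2$.

\paragraph{Counting.}
After $C\ell$ halvings the width is at most $\epsilon$, and
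\[
\ln J\le C\ell\Big(e^{C\kappa\ell^2/t}+C_\kappa d\,\epsilon^{-2}e^{C_\kappa\ell/t}\Big).
\]
This is the stated bound.\qed

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}Apply Theorem~\ref{thm:entropy} at noise level $t/2$ with accuracy $\sqrt{t\epsilon/2}$, and choose one $p_*^{(j)}$ in each cell. By Lemma~\ref{lem:heat}, every target has an index $j$ with $\KL(p_t\|p_t^{(j)})\le\epsilon/2$.

Add $\cN(0,tI)$ noise to $n$ samples, and form $\hat p_*$ as in Algorithm~\ref{alg} with $t$ in place of $1/2$. Then $\hat p_t$ is the average of the $n$ Bayes predictive densities under the uniform prior on the net. As in~\cite{yb}, convexity and the chain rule give
\[
\E\,\KL(p_t\|\hat p_t)\le\frac1n\KL\Big(p_t^{\otimes n}\,\Big\|\,\frac1J\sum_j(p_t^{(j)})^{\otimes n}\Big)\le\frac{\ln J}n+\frac\epsilon2 .
\]
Take $n\ge2\epsilon^{-1}\ln J$. The score bound is de Bruijn's inequality in Lemma~\ref{lem:heat}.

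For $t=1/2$ we always have $\KL(p_{1/2}\|\hat p_{1/2})\le W_2^2(p_*,\hat p_*)\le4\kappa d$. So Lemma~\ref{lem:reduce}, applied to this estimator with accuracy $\epsilon/4$, gives the bound on $Q$.

For mixtures of $k$ members, replace each component by a net point. Round each weight up to a multiple of $\epsilon/(4k)$ and renormalize. By the chain rule, this adds at most $\epsilon/4$ to the approximation error. The new net has at most $(CJk/\epsilon)^k$ elements, and the same argument applies.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let $D,\Delta$ and $\cI_0$ be as in Lemma~\ref{lem:expander}. For $0\le k\le n$, let $\cI_k$ consist of $\cI_0$ and the singletons $\{1\},\dots,\{k\}$. Fix $R$ larger than a suitable absolute constant, and put
\[
\delta=e^{-R^2/2},\qquad t_*=2R^2,\qquad A=4R^2,\qquad\theta=8(D+1)\delta .
\]
The notation $o(1)$ and the words ``with high probability'' refer to $n\to\infty$ with $R$ fixed.

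Fix two smooth, compactly supported functions on $\R$. The first, $\psi$, takes values in $[0,1]$, equals $1$ on $[-2,2]$, and has $|\psi'|\le1/2$. The second, $\chi$, is odd and not identically zero, with $|\chi|\le1$ and $x\chi(x)\ge0$.

\paragraph{One row.}
Draw $b$ uniformly from $\{\pm1\}^n$, and set $z=Rb+\cN(0,I_n)$ and $\beta_j=\tanh(Rz_j)$. Since $1-\tanh u\le e^{-u}$,
\begin{equation}\label{eq:soft}
\E|\beta_j-b_j|\le\delta .
\end{equation}
For $I\in\cI_k$, put $b_I=\prod_{j\in I}b_j$ and $e_I=\prod_{j\in I}\beta_j$. Define $x_I$ by
\[
x_I-Ae_I\psi(x_I/A)=\xi_I,
\]
where the $\xi_I$ are independent standard Gaussians. The derivative of the left side in $x_I$ lies in $[1/2,3/2]$. So $x_I$ is well defined, $2$-Lipschitz in $\xi_I$ and $2A$-Lipschitz in $e_I$. It equals $\xi_I+Ae_I$ when $|\xi_I|\le A$. Given $e_I=e$, its density is $\varphi(x)e^{-U(x,e)}$, where
\begin{equation}\label{eq:U}
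U(x,e)=\tfrac12\big(x-Ae\psi(x/A)\big)^2-\tfrac12x^2-\ln\big(1-e\psi'(x/A)\big).
\end{equation}
This function vanishes for $|x|\ge CA$, and it and its first two derivatives are bounded by $CA^2$.

A \emph{row} is the vector $(z,(x_I)_{I\in\cI_k})$. Its \emph{observation} is the row plus $\cN(0,t_*I)$ noise. We use the value of $k$ supplied by Lemma~\ref{lem:row}.

\paragraph{The target.}
Let
\[
m=\lfloor\ln n/(80\theta)\rfloor,\qquad w=\lceil n^{1/100}\rceil,\qquad K=mw .
\]
For large $n$ we have $K\le n^{1/90}$. Take $K$ independent rows indexed by $(i,u)\in[m]\times[w]$. When the full target is under discussion, $b,z,\beta\in\R^{Kn}$ are the concatenations over all rows, and $Y$ collects their observations.

An \emph{instance} consists of independent uniform positions $j(a,i,u)\in[n]$ and independent standard Gaussian tensors $T_a\in(\R^{w+1})^{\otimes m}$, for $a\in[n]$. Define
\[
\phi_{a,i}=\frac1{\sqrt2}\Big(1,\ \big(w^{-1/2}\beta^{(i,u)}_{j(a,i,u)}\big)_{u\le w}\Big),\qquad
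\Phi_a=\bigotimes_{i=1}^m\phi_{a,i},\qquad g_a=\langle T_a,\Phi_a\rangle,\qquad h_a=K^{-3}\sin g_a .
\]
Note that $\|\Phi_a\|\le1$. Given the rows, append independent coordinates $\tilde x_a$ with densities $\varphi(x)(1+h_a\chi(x))$.

There are at most $3Kn$ coordinates. Given a large $d$, take the largest even $n$ with $3Kn\le d$, so that $d\le4Kn$, and pad with independent standard Gaussians. The resulting law on $\R^d$ is the target of the instance.

Call an instance \emph{good} if each bit is used by at most $K$ indices $a$, and $|g_a|\le2\sqrt K$ for all $a$ and all $\beta\in[-1,1]^{Kn}$. The first condition fails with probability at most $Kn/K!$. Each $g_a$ is multi-affine in $K$ variables, so its extrema occur at vertices. The second condition therefore fails with probability at most $2n2^Ke^{-2K}$. Thus the instance is good with high probability.

\paragraph{The score error.}
Consider a score estimator that makes at most $N=w^{\Delta m/16}$ queries. Draw the instance conditioned to be good, and let $t\in[t_*,t_*+d^{-3/5}]$. This conditioning changes the expectations in Lemmas~\ref{lem:decode} and~\ref{lem:hide} by $o(Kn)$, and it does not affect the rows.

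By Lemma~\ref{lem:decode}, the Bayes estimate $\bar z$ of $z$, given $y\sim p_t$ and the instance, satisfies
\[
\E\|\bar z-z\|^2\le\E\|R\hat b-z\|^2\le2Kn+2R^2(50\theta+o(1))Kn\le3Kn .
\]
Let $\hat z$ be the $z$-part of $y+tv(t,y)$. Since $\|\hat z-Rb\|^2\ge R^2d_H(\sign\hat z,b)$, Lemma~\ref{lem:hide} gives
\[
\E\|\hat z-z\|^2\ge\tfrac12\E\|\hat z-Rb\|^2-Kn\ge(R^2\Delta/6-1)Kn\ge4Kn .
\]
By~\eqref{eq:tweedie} and orthogonality of conditional expectation,
\[
t^2\,\E\|v(t,y)-\nabla\ln p_t(y)\|^2\ge\E\|\hat z-\bar z\|^2\ge Kn\ge d/4 .
\]
Integrating over $t$ shows that some good instance has $\mathcal E\ge d^{2/5}/(4(t_*+1)^2)>d^{1/3}$.

By Lemma~\ref{lem:class}, one common dilation puts all good instances in $\cP(d,CR^{14}/\delta)$, and dilation does not change $\mathcal E$. Given a large $\kappa$, choose $R$ with $CR^{14}/\delta=\kappa$. Then $R^2\le2\ln\kappa$, and
\[
\ln N=\frac{\Delta m\ln w}{16}\ge\frac c\delta\ln^2d\ge\frac{c\,\kappa}{\ln^7\kappa}\ln^2d .
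\]

\paragraph{Samples.}
Suppose that an estimator $\hat p$ of $p_{1/2}$ has expected KL error at most $1$. Replace it by $\frac12\hat p+\frac12\cN(0,I/2)$. Its expected error is now at most $1+\ln2$, and by Lemma~\ref{lem:heat} its error never exceeds $\kappa d+\ln2$. Lemma~\ref{lem:reduce} and the query lower bound give the sample lower bound.\qed

\section{Important Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Choose a mesh $h$ that divides $t/4$, with $12\sqrt{hd}\le\alpha/8$ and with $m=t/(2h)\le Cd/\alpha^2$ grid intervals. By Lemma~\ref{lem:growth}, the law of $\omega$ has growth
\[
\gamma'=\gamma+\ln(md+1)\le\gamma+C\ln(2d/\alpha).
\]
Let $\lambda=128t^{-1}\ln(2M^2/\alpha^2)\ge128$. Let $V$ be the corresponding space of functions of $\omega$, and let $\Pi$ be the orthogonal projection onto it. This projection is the same for all $f$.

Fix $f^0\in\cF$. At each grid time $s\in[s_0,s_1]$, the vector $\Pi(G_s^f-G_s^{f^0})$ lies in the ball of radius $M$ in $V^d$, because $a$ is nondecreasing. Partition this ball into at most $(CM/\alpha)^{d\dim V}$ sets of diameter $\alpha/8$. Put $f$ and $f'$ in the same cell if they select the same set at every grid time. Then
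\[
\ln J\le(m+1)\,d\,e^{\gamma'\lambda}\ln(CM/\alpha)\le e^{C\gamma'\lambda},
\]
as required.

Let $f,f'$ share a cell and let $s\in[s_0,s_1]$. Since $\Gamma$ is a martingale with $a'\le16d$, comparison with the nearest grid time gives $\|\Pi\Gamma_s\|_2\le\alpha/8+4\sqrt{hd}$.

Replace $B$ in~\eqref{eq:flow} by its piecewise linear interpolation. This turns $G_s^f$ into a function of $\omega$, and by Gr\"onwall's inequality it changes $G_s^f$ by at most $4\sqrt{hd}$ in $L^2$. Hence $\bar\Gamma_s=\E[\Gamma_s|\omega]$ satisfies $\|\Gamma_s-\bar\Gamma_s\|_2\le8\sqrt{hd}$.

The bridges are independent of $\omega$, so $\nabla_\omega\bar\Gamma_s=\E[\nabla_\omega\Gamma_s|\omega]$. Also $\Pi\bar\Gamma_s=\Pi\Gamma_s$. The definition of growth and Lemma~\ref{lem:energy} now give
\[
\sqrt{a(s)}\le\frac\alpha4+\sqrt{\frac{8a'(s)+32a(s)}\lambda}.
\]
Squaring and using $\lambda\ge128$, we get $a'\ge\frac\lambda{32}(a-\alpha^2/4)$ on $[s_0,s_1]$. Therefore
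\[
a(s_0)\le\alpha^2/4+e^{-\lambda t/128}M^2\le\alpha^2.\qedhere
\]
\end{proof}

\begin{lemma}[Counting low frequencies]\label{lem:growth}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item $\cN(0,I_m)$ has growth $\ln(m+1)$.
\item A product of two laws of growth $\gamma_1$ and $\gamma_2$ has growth $\gamma_1+\gamma_2$.
\item The image of a law of growth $\gamma$ under a $C^1$, $\Lambda$-Lipschitz map, $\Lambda\ge1$, has growth $\Lambda^2\gamma$.
\item For $p_*\in\cP(d,\kappa)$ and $0<t\le1/2$, the law $p_t$ has growth $C\kappa\ln(\kappa d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take the polynomials of degree at most $\lambda$ and use the Hermite expansion. For (ii), take $V_1\otimes V_2$ and use $I-\Pi_1\otimes\Pi_2\preceq(I-\Pi_1)\otimes I+I\otimes(I-\Pi_2)$. For (iii), let $T$ be the map and let $V$ be the space at level $\Lambda^2\lambda$. Take $\{\E[v|T]:v\in V\}$, and apply Jensen's inequality to $u\circ T-\Pi_V(u\circ T)$.

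For (iv), let $P_s$ be the Langevin semigroup of $\pi=p_t$, and let $k_s(x,\cdot)$ be its kernel relative to $\pi$. Multiply the inequality in Lemma~\ref{lem:langevin}(a) by $e^{-C\|x-y\|^2}$ and integrate in $y$. By duality and Jensen's inequality,
\[
\|k_1(x,\cdot)\|_{L^2(\pi)}^2\le\Big(\int e^{-C\|x-y\|^2}\der\pi(y)\Big)^{-1}\le e^{C(\|x\|^2+\kappa d)} .
\]
For a probability density $g$ relative to $\pi$ and $0<\sigma\le1$, interpolation gives $\|g\|_{L^{1+\sigma}}\le\|g\|_{L^2}^{2\sigma}$. Take $\sigma=e^{-s/\kappa}$. Hypercontractivity yields
\[
\|k_{1+s}(x,\cdot)\|_{L^2(\pi)}^2\le e^{C\sigma(\|x\|^2+\kappa d)} .
\]
For $s=\kappa\ln(C'\kappa d)$ with $C'$ large, the integral of the right side is at most $C$, by Lemma~\ref{lem:langevin}(b). Thus $P_{1+s}$ is Hilbert--Schmidt, and the eigenvalues $\lambda_j$ of the negative generator satisfy $\sum_je^{-2(1+s)\lambda_j}\le C$. At most $Ce^{2(1+s)\lambda}$ of them are at most $\lambda$. Take $V$ to be the span of their eigenfunctions.
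\end{proof}

\begin{lemma}[From samples to queries]\label{lem:reduce}
Suppose that, for every $p_*\in\cP(d,\kappa)$, an estimator using $n$ samples has $\KL(p_{1/2}\|\hat p)\le4\kappa d$ always and $\E\,\KL(p_{1/2}\|\hat p)\le\alpha$. Then $Q(d,\kappa,2\alpha+\epsilon)\le(n\kappa d/\epsilon)^C$ for $0<\epsilon\le1/2$.
\end{lemma}

\begin{proof}
Since $\E_{p_*}\nabla f=0$, we have $\|\nabla f(0)\|^2\le\kappa d$. So~\ref{a2} gives $\KL(\cN(0,I)\|p_*)\le C\kappa^2d$. By Lemma~\ref{lem:ula}(a) and Pinsker's inequality, $(n\kappa d/\epsilon)^C$ queries produce $n$ points whose joint law is within $\epsilon/(16\kappa d)$ of $p_*^{\otimes n}$ in total variation. On these points the expected KL error is at most $\alpha+\epsilon/4$. For $t>1/2$, return the score of $\hat p*\cN(0,(t-\frac12)I)$. By de Bruijn's inequality, this contributes at most $2\alpha+\epsilon/2$ to $\mathcal E$.

For $t\le1/2$, the potential of $q_t(\cdot|y)$ has Hessian between $I/(2t)$ and $3I/(2t)$. Also $\E_{y\sim p_t}W_2^2(\delta_y,q_t(\cdot|y))=td$. By Lemma~\ref{lem:ula}(b), ULA started at $y$ with step $c\epsilon t/d$ reaches mean squared $W_2$ error $\epsilon/4$ in $(d/\epsilon)^C$ steps. The map $\nabla f$ is $1$-Lipschitz, and the posterior has total variance at most $d$. By~\eqref{eq:tweedie}, averaging $-\nabla f$ over $Cd/\epsilon$ independent chains gives mean squared score error at most $\epsilon$. This contributes at most $\epsilon/2$ to $\mathcal E$.
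\end{proof}

The remaining lemmas use the notation of Appendix~\ref{app:lower}.

\begin{lemma}[A row at its threshold]\label{lem:row}
For every large even $n$ there is a $k$ with the following properties. Let $Y$ be the observation of one row, and let $b'$ be an independent draw from the law of $b$ given $Y$.
\begin{enumerate}[label=(\alph*),nosep]
\item With high probability $d_H(b,b')>\Delta n$. Moreover, $\sum_j\E\Var(\beta_j|Y)\ge\Delta n$.
\item With high probability, a list of $\lceil e^{4n^{3/4}}\rceil$ independent posterior draws contains a word within distance $2\theta n$ of $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Y=(y^0,(y_I))$, where $y^0$ is the noisy version of $z$. All estimates below are uniform in $k$.

\emph{A gap in distances.}
The sign of $y_I$ equals $b_I$ unless $|e_I-b_I|>1/2$, or $|\xi_I|>A$, or a Gaussian of variance $1+t_*\le3R^2$ exceeds $A/2$. By~\eqref{eq:soft}, the total probability of these events is at most $2(D+1)\delta$. There are at most $3n/2$ checks, each dependent on boundedly many others. By Chebyshev's inequality, at most $\theta n/2$ signs are wrong with high probability.

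The pair $(b',Y)$ has the same law as $(b,Y)$. So with high probability $b_I\ne b'_I$ for at most $\theta n$ sets $I$. By Lemma~\ref{lem:expander}, on this event
\begin{equation}\label{eq:gap}
d_H(b,b')\le\theta n\quad\text{or}\quad d_H(b,b')>\Delta n .
\end{equation}
For $k=n$, the singletons force the first alternative.

\emph{Concentration of the cluster mass.}
Define
\[
F_k=-\ln\E\big[e^{-(d_H(b,b')-\theta n)_+}\,\big|\,b,Y\big].
\]
The posterior of $(b',z')$ is a product measure determined by $y^0$, reweighted by one factor for each $I$. After division by the $\cN(0,1+t_*)$ density at $y_I$, this factor lies in $[e^{-CA^2},e^{CA^2}]$, by~\eqref{eq:U}. So $e^{-F_k}$ is a ratio of two integrals against the product measure, and each integrand changes by a factor $O_R(1)$ when one pair $(b'_j,z'_j)$ changes.

Changing $y_j^0$ changes only the $j$th factor of the product measure, and hence changes $F_k$ by $O_R(1)$. The same bound holds for changing one $b_j$, changing one $y_I$, or adding one check. Each independent variable in the construction affects boundedly many of these quantities. With the Efron--Stein inequality we obtain
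\begin{equation}\label{eq:conc}
\Var F_k=O_R(n),\qquad|\E F_{k+1}-\E F_k|=O_R(1).
\end{equation}
Since $\mathbb P(d_H(b,b')\le2\theta n\mid b,Y)\ge e^{-F_k}-e^{-\theta n}$, property (b) holds whenever $\E F_k\le2n^{3/4}+O_R(1)$.

\emph{The endpoints.}
For $k=n$ we have $\E e^{-F_n}\to1$, so $\E F_n=O_R(\sqrt n)$ by~\eqref{eq:conc}.

For $k=0$ we bound the mutual information. The Gaussian channel bound gives $I(b;y^0)\le\frac n2\ln\frac32$. Let $\mu_e$ be the law of $y_I$ given $e_I=e$. By Lemma~\ref{lem:heat} and~\eqref{eq:soft},
\[
I(e_I;y_I)\le\ln2+\E\,\KL(\mu_{e_I}\|\mu_{b_I})\le\ln2+\frac{(2A)^2}{2t_*}\cdot2D\delta=\ln2+32DR^2\delta .
\]
The $n/2$ checks are independent given $z$. So $I(b;Y)\le n(\frac12\ln3+16DR^2\delta)\le0.6n$, and $H(b|Y)\ge0.09n$. Property (b) and Fano's inequality would give $H(b|Y)\le(H_2(2\theta)+o(1))n$, where $H_2$ is binary entropy. For large $R$ this is a contradiction. Hence $\E F_0>2n^{3/4}$.

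\emph{The choice of $k$.}
Take the largest $k$ with $\E F_k>2n^{3/4}$. Then $k<n$, so $\E F_k=2n^{3/4}+O_R(1)$ and (b) holds. By~\eqref{eq:conc}, $\mathbb P(d_H(b,b')\le\theta n)\le\E e^{-F_k}\to0$. Together with~\eqref{eq:gap}, this proves the first part of (a). Finally, \eqref{eq:soft} gives
\[
\|\beta-\beta'\|_2\ge(2-o(1))\sqrt{\Delta n}-2\sqrt{2\delta n}\ge\sqrt{2\Delta n},
\]
and $\sum_j\E\Var(\beta_j|Y)=\frac12\|\beta-\beta'\|_2^2$.
\end{proof}

\begin{lemma}[Conditioning of the target]\label{lem:class}
For a good instance, the potential has Hessian norm at most $CR^6$, the LSI constant is at most $CR^8/\delta$, and the second moment is at most $CR^4d$.
\end{lemma}

\begin{proof}
Up to a constant, the potential of $z_j$ is $\frac12(|z|-R)^2-\ln(1+e^{-2R|z|})$. Its second derivative lies in $[1-R^2,1]$. Define
\[
W(z)=\begin{cases}\dfrac{z^2}{2(R^2+1)}-\dfrac12,&|z|\le R+1/R,\\[6pt]\frac12(|z|-R)^2,&|z|>R+1/R.\end{cases}
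\]
This function is $C^1$ and $(R^2+1)^{-1}$-strongly convex, and $0\le\frac12(|z|-R)^2-W(z)\le(R^2+1)/2$. The Bakry--\'Emery and Holley--Stroock criteria~\cite{bgl} give LSI constant at most $2(R^2+1)e^{(R^2+1)/2}\le CR^2/\delta$. By tensorization, the same holds for $z$ together with any number of independent standard Gaussians.

The target is an image of this product law. Indeed, generate $\tilde x_a$ from a Gaussian $\xi_a$ by the monotone quantile map. This map is smooth in $(h_a,\xi_a)\in[-\frac12,\frac12]\times\R$. It equals $\xi_a$ outside a fixed interval, because $\chi$ is odd and compactly supported. So it is $C$-Lipschitz.

The first and second partial derivatives of a multi-affine function on the cube are bounded by its supremum. On a good instance, the first and second partial derivatives of $h_a$ in $z$ are therefore at most $CRK^{-5/2}$ and $CR^2K^{-2}$. Each $h_a$ involves $K$ bits, and each bit occurs in at most $K$ of them. The derivatives of $e_I$ are at most $CR$ and $CR^2$, and the checks have bounded degrees.

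Now bound operator norms by row and column sums. The map that generates the target has Lipschitz constant $CAR=CR^3$, which gives the LSI bound. The terms~\eqref{eq:U} contribute at most $CA^2R^2=CR^6$ to the Hessian. The terms $-\ln(1+h_a\chi(\tilde x_a))$ contribute at most $CR^2$. Finally, each coordinate has second moment at most $CA^2$.
\end{proof}

\begin{lemma}[Decoding with the instance]\label{lem:decode}
For $|t-t_*|\le d^{-3/5}$, there is an estimate $\hat b\in\{\pm1\}^{Kn}$, based on the random instance and on $y\sim p_t$, with $\E\|\hat b-b\|^2\le50\theta Kn$.
\end{lemma}

\begin{proof}
The Gaussian noises of variances $t$ and $t_*$ are within $o(1)$ in total variation, and the loss is at most $4Kn$. So it suffices to treat $t=t_*$ with a constant smaller than $50$.

Draw the list of Lemma~\ref{lem:row}(b) for each row. A \emph{candidate} $\hat b$ selects one word from every list, so there are at most $\exp(5Kn^{3/4})$ candidates. Put
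\[
o_i(\hat b)=\frac12+\frac1{2wn}\sum_{u\le w}\langle\beta^{(i,u)},\hat b^{(i,u)}\rangle\in[0,1],\qquad \mathcal O(\hat b)=\prod_{i\le m}o_i(\hat b).
\]
For the candidate $\hat b^*$ that is closest to $b$ in every row, $\E o_i(\hat b^*)\ge1-2\theta-\delta/2-o(1)$. The rows are independent. By Hoeffding's inequality, with high probability all $o_i(\hat b^*)\ge1-3\theta$, and then
\begin{equation}\label{eq:best}
\mathcal O(\hat b^*)\ge e^{-4\theta m}\ge n^{-1/20}.
\end{equation}

Let $\hat\Phi_a$ be the unit tensor built from $\hat b$ in place of $\beta$, and let $\tilde y_a$ be the noisy version of $\tilde x_a$. Output a candidate that maximizes
\[
\mathcal M(\hat b)=\frac1n\sum_a\sign(\tilde y_a)\sin\langle T_a,\hat\Phi_a\rangle .
\]
Given the rows and the lists, the summands are independent and bounded by $1$. We have $\E[\sign\tilde y_a|h_a]=c_Rh_a$ with $c_R>0$. Writing $q=\langle\Phi_a,\hat\Phi_a\rangle\in[0,1]$,
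\[
\E_{T_a}\big[\sin\langle T_a,\Phi_a\rangle\sin\langle T_a,\hat\Phi_a\rangle\big]=e^{-(1+\|\Phi_a\|^2)/2}\sinh q\in[q/e,\,q].
\]
The mean of $q$ over the positions is $\mathcal O(\hat b)$. So the mean of $\mathcal M(\hat b)$ lies between $e^{-1}c_RK^{-3}\mathcal O(\hat b)$ and $c_RK^{-3}\mathcal O(\hat b)$.

By Hoeffding's inequality and a union bound, every $\mathcal M(\hat b)$ is within $n^{-1/10}$ of its mean, except with probability $2\exp(5Kn^{3/4}-n^{4/5}/2)=o(1)$. Since $K^{-3}n^{-1/20}\ge n^{-1/12}$, it follows from~\eqref{eq:best} that the maximizer has $\mathcal O(\hat b)\ge\frac13e^{-4\theta m}$. By the AM--GM inequality, $\frac1m\sum_io_i(\hat b)\ge1-5\theta$, and hence $\|\hat b-\beta\|^2\le20\theta Kn$. With~\eqref{eq:soft}, we get $\E\|\hat b-b\|^2\le(40\theta+4\delta+o(1))Kn$.
\end{proof}

\begin{lemma}[Decoding with queries]\label{lem:hide}
Let $t\ge t_*$. Any estimate $\tilde b\in\{\pm1\}^{Kn}$, computed from $y\sim p_t$ and at most $N=w^{\Delta m/16}$ queries to the target of a random instance, has $\E\,d_H(\tilde b,b)\ge(\Delta/2-o(1))Kn$.
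\end{lemma}

\begin{proof}
We strengthen the algorithm in two ways. We give it $Y$, all $\tilde x_a$ and all positions, from which it can simulate $y$. At each query we reveal every $g_a$ and its $K$ partial derivatives, which determine the potential and its gradient. Its final \emph{view} consists of these inputs, its random seed, and vectors $\Pi_aT_a$, where the $\Pi_a$ are adaptively chosen orthogonal projections of rank at most $N(K+1)$.

In the \emph{null} experiment, with expectation $\E_0$, the inputs $\tilde x_a$ are independent standard Gaussians and the oracle is unchanged. The view is then independent of the rows given $Y$. Let $b'$ be an independent posterior draw. By the triangle inequality and Lemma~\ref{lem:row}(a),
\[
2\,\E_0d_H(\tilde b,b)\ge\E\,d_H(b,b')\ge(\Delta-o(1))Kn .
\]
It remains to show that the two laws of (rows, view) are within $o(1)$ in total variation.

\emph{The likelihood ratio.}
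The true experiment has density $\prod_a(1+h_a\chi(\tilde x_a))$ relative to the null. Under the null, orthonormalize the queried directions of each $T_a$ in the order in which they are asked. Each answer is then a fresh standard Gaussian, also conditionally on the rows. Given the rows and the view, the unobserved parts of the $T_a$ are independent centered Gaussians. Put $u_a=\langle\Pi_aT_a,\Phi_a\rangle$. It follows that
\[
\big|\E_0[h_a\mid\text{rows, view}]\big|\le|u_a|,\qquad\E_0u_a^2=\E_0\|\Pi_a\Phi_a\|^2 .
\]
The likelihood ratio of (rows, view) is $\prod_a(1+\chi(\tilde x_a)\E_0[h_a\mid\text{rows, view}])$, which is at least $1-\sum_a|u_a|$. So the total variation distance is at most
\begin{equation}\label{eq:tv}
\sum_a\big(\E_0\|\Pi_a\Phi_a\|^2\big)^{1/2}.
\end{equation}

\emph{The projection is small.}
Fix $a$, and condition on $Y$ and the positions. Then $\Pi_a$ is independent of $\Phi_a$. The $K$ bits in $\Phi_a$ are independent, because they lie in different rows. Let $\mu_i$ and $\Sigma_i$ be the conditional mean and covariance of $\phi_{a,i}$. These pairs are independent over $i$, and by Lemma~\ref{lem:row}(a),
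\[
\|\mu_i\|^2+\Tr\Sigma_i\le1,\qquad\|\Sigma_i\|_{\rm op}\le1/w,\qquad\E\Tr\Sigma_i\ge\Delta/2 .
\]
The conditional second moment matrix of $\Phi_a$ is $\bigotimes_i(\mu_i\mu_i^\top+\Sigma_i)$. Expand it into $2^m$ positive semidefinite terms. A term with more than $\Delta m/8$ covariance factors has operator norm at most $w^{-\Delta m/8}$. The other terms have total expected trace at most
\[
2^{\Delta m/8}\prod_i\E\big[\|\mu_i\|^2+\tfrac12\Tr\Sigma_i\big]\le2^{\Delta m/8}(1-\Delta/4)^m\le e^{-\Delta m/8}.
\]
Therefore
\[
\E_0\|\Pi_a\Phi_a\|^2\le N(K+1)2^mw^{-\Delta m/8}+e^{-\Delta m/8}\le2n^{-3},
\]
where the last step holds for large $n$ once $R$ is so large that $\Delta/(640\theta)>3$. Hence~\eqref{eq:tv} is $O(n^{-1/2})$.
\end{proof}

\section{Auxiliary Lemmas}

The following facts are standard. We state them in the form used above.

\begin{lemma}[Gaussian smoothing]\label{lem:heat}
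Let $p_*\in\cP(d,\kappa)$ and $0<t\le1/2$. Then $\|\nabla^2f_t\|_{\rm op}\le2$ and $\E_{p_t}\|\nabla f_t\|^2\le2d$. The law $p_t$ has LSI constant at most $2\kappa$ and second moment at most $2\kappa d$. For laws $\rho,\rho'$, write $\rho_s=\rho*\cN(0,sI)$. Then
\[
\KL(\rho_s\|\rho'_s)\le\frac{W_2^2(\rho,\rho')}{2s},\qquad
\frac12\int_0^\infty\E_{\rho_s}\Big\|\nabla\ln\frac{\rho_s}{\rho'_s}\Big\|^2\der s\le\KL(\rho\|\rho').
\]
\end{lemma}

\begin{proof}
We have $\nabla^2f_t=I/t-\operatorname{Cov}(q_t)/t^2$. By the Cram\'er--Rao and Brascamp--Lieb inequalities, this covariance lies between $\frac t{1+t}I$ and $\frac t{1-t}I$. Integration by parts gives $\E\|\nabla f_t\|^2=\E\Delta f_t$. LSI constants are subadditive under convolution. The first displayed inequality follows from joint convexity of KL under an optimal coupling. The second is de Bruijn's identity integrated in $s$.
\end{proof}

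\begin{lemma}[Langevin dynamics]\label{lem:langevin}
Let $\pi\propto e^{-V}$, with $V$ smooth, $\|\nabla^2V\|_{\rm op}\le2$, LSI constant at most $2\kappa$ and second moment at most $2\kappa d$. Let $P_s$ be the semigroup of $\der Y=-\nabla V(Y)\,\der s+\sqrt2\,\der B$.
\begin{enumerate}[label=(\alph*),nosep]
\item $(P_1g(x))^2\le P_1(g^2)(y)\,e^{C\|x-y\|^2}$ for all $g,x,y$.
\item $\|P_sg\|_{L^2(\pi)}\le\|g\|_{L^{1+e^{-s/\kappa}}(\pi)}$, and $\E_\pi e^{\|x\|^2/(C\kappa d)}\le2$.
\item $W_2(\rho P_s,\pi)\le e^{2s}W_2(\rho,\pi)$, and $W_2^2(\rho P_{1+s},\pi)\le C\kappa e^{-s/\kappa}W_2^2(\rho,\pi)$.
\item If $\E\|Y_0\|^2\le2\kappa d$, the Euler scheme with step $\eta\le1$ stays within $e^{CS}\sqrt{\eta\kappa d}$ of the diffusion in $L^2$, at all grid times up to $S\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Wang's Harnack inequality~\cite{wang}. Part (b) is hypercontractivity and Herbst's concentration bound~\cite[Chapter~5]{bgl}. The first bound in (c), and part (d), follow from synchronous coupling and Gr\"onwall's inequality, using $\|\nabla V(0)\|^2\le8\kappa d$. For the second bound in (c), combine $\KL(\rho P_1\|\pi)\le CW_2^2(\rho,\pi)$, the decay of KL at rate $e^{-s/\kappa}$, and Talagrand's inequality $W_2^2(\cdot,\pi)\le4\kappa\KL(\cdot\|\pi)$; see~\cite{bogl}.
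\end{proof}

\begin{lemma}[ULA]\label{lem:ula}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item {\rm(\cite[Theorem~1]{vw})} Under~\ref{a1} and~\ref{a2}, ULA with step $\eta\le1/(4\kappa)$ satisfies $\KL(\rho_k\|p_*)\le e^{-\eta k/\kappa}\KL(\rho_0\|p_*)+8\eta\kappa d$.
\item {\rm(\cite[Theorem~1]{dk})} If the potential of $\pi$ has Hessian between $m_1I\succ0$ and $m_2I$, then ULA with step $\eta\le2/(m_1+m_2)$ satisfies $W_2(\rho_k,\pi)\le(1-m_1\eta)^kW_2(\rho_0,\pi)+2(m_2/m_1)\sqrt{\eta d}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Unique-neighbor expanders~\cite{ss}]\label{lem:expander}
There are absolute constants $D$ and $\Delta>0$ such that, for every large even $n$, there is a family $\cI_0$ of $n/2$ subsets of $[n]$ with the following properties. Each set has at most $D$ elements, and each element lies in at most $D$ sets. Every $E\subset[n]$ with $|E|\le\Delta n$ meets at least $|E|$ members of $\cI_0$ in exactly one point.
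\end{lemma}

\end{document}
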